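\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\newcommand{\Adv}{\textup{\textsc{Advance}}}

\title{Lexicographic solution of multicriteria problems of pairwise comparisons by tropical optimization in nearly quadratic time per criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rating of $n$ alternatives from pairwise comparisons under $m$ criteria, with bounds on the ratios of the ratings. Using log-Chebyshev approximation and tropical optimization, Krivulin described all lexicographic ordering solutions in $O(mn^{5})$ operations, and all lexicographic max-ordering solutions in $O(m^{2}n^{5})$ operations. Known cycle algorithms reduce the cost to about $n^{3}$ operations per criterion. We obtain the same complete solutions exactly, for arbitrary real data, in $O(mn^{2}\log(2q)+n^{3}\log^{c}n)$ expected operations. Here $c$ is an absolute constant, the criteria may be ranked with arbitrary ties, and $q$ is the largest number of criteria of equal rank. For $m\geq n$, this is the size of the input up to logarithmic factors. More precisely, $n^{3}$ can be replaced, up to logarithmic factors, by the cost of one Kleene star plus $n^{2}$ times the codimension of the solution set. The method computes the successive optima without certifying them, checks them in batches, and charges the work lost on a mistake to a drop in dimension. We also give lower bounds and a numerical example.
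\end{abstract}

\section{Introduction}

In many decision problems, the available data are judgments of how many times one alternative is better than another. These judgments are seldom consistent, and those made under different criteria may conflict. Ratings of the alternatives must then be obtained by approximation. The best known tools are the principal eigenvector method \cite{Saaty} and the geometric mean method \cite{Crawford}.

Another approach minimizes the largest error in logarithmic scale. It leads to optimization problems in tropical algebra, where the maximum plays the role of addition \cite{Elsner,KrivulinSergeev}. This approach admits bounds on the ratios of ratings, and it describes all optimal vectors by a single generating matrix. The constrained problem with two criteria is solved in the Pareto sense in \cite{Krivulin2021}, and weighted criteria are treated in \cite{KrivulinSergeev,Krivulin2026}.

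Our starting point is the paper of Krivulin \cite{Krivulin2024}, which solves the constrained problem with $n$ alternatives and $m$ criteria under three principles of optimality. The max-ordering solution requires one scalar optimization problem and $O(mn^{2}+n^{5})$ operations. The lexicographic ordering and lexicographic max-ordering solutions require a series of such problems, each posed on the solution set of its predecessor. They take $O(mn^{5})$ and $O(m^{2}n^{5})$ operations, respectively.

These bounds can be lowered by known graph algorithms. Each scalar problem is a cost-to-time ratio cycle problem with times $0$ and $1$. It can be solved in $O(n^{3})$ operations by parametric shortest paths \cite{KarpOrlin,YTO}, and a bound $n^{3}/2^{\Omega(\sqrt{\log n})}$ is obtained in \cite{BHK}. Solving the problems one by one thus costs about $mn^{3}$. Nearly linear algorithms are known for the cycle mean with small integer weights \cite{BCF}. In our setting, however, the weights are logarithms of the data, and every step divides by a cycle length and passes the result to the next step. For real weights, shortest paths with negative arcs can now be found in almost linear time \cite{KhannaSong,LiLiZhang,Hair}. This allows one to test a proposed value of the objective, but does not by itself give the exact optimum. Tropical products and Kleene stars can now be computed in truly subcubic time \cite{AlmanVW,Essayag}, although one such operation per criterion still costs far more than reading the data.

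In this paper, we solve the whole series of problems in
\begin{equation*}
O(mn^{2}\log(2q)+n^{3}\log^{c}n)
\end{equation*}
expected operations, where $c$ is an absolute constant. The criteria may be ranked with ties, and $q$ is the largest number of criteria of equal rank. The cases $q=1$ and $q=m$ are the two lexicographic principles of \cite{Krivulin2024}. The procedure is randomized, but its answer is always exact. For lexicographic max-ordering with $m=n$, the cost falls from $n^{7}$ in \cite{Krivulin2024}, and about $n^{4}$ with the above cycle algorithms, to the input size $n^{3}$ times a logarithmic factor. Theorem~\ref{T-main} gives a finer bound in terms of the codimension of the solution set and the cost of a Kleene star.

The contribution has two parts. First, we show that a scalar problem whose optimum is attained on a cycle with at most $k$ arcs can be solved in about $kn^{2}$ operations, provided that no certificate of optimality is required. Second, we arrange the series of problems so that certificates can be postponed. A mistake that escapes detection for a long time is caused by a long optimal cycle. Such a cycle removes many degrees of freedom from the solution, and this pays for the discarded work.

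Several ingredients are borrowed. Contraction of optimal cycles comes from max-balancing \cite{Schneider,YTO}, and fixing a saturated objective is a standard device in lexicographic minimax optimization. Our feasibility test adapts the sampling and reweighting method of Clarkson \cite{Clarkson}. It combines this method with reweighting by potentials \cite{Johnson} and with alternating Dijkstra and Bellman--Ford passes \cite{Dinitz}, which also underlie the shortest path algorithms that began with \cite{Fineman}. Ball growing goes back to \cite{Awerbuch}, and we use outgoing and incoming balls together as in \cite{BNW}.

The paper proceeds as follows. Section~\ref{S-problem} states the problem, and Section~\ref{S-prelim} collects notation and known facts. Section~\ref{S-scalar} deals with a single vector inequality and a single optimization problem. Section~\ref{S-solution} contains the main theorem and lower bounds. An example is given in Section~\ref{S-example}, and final remarks in Section~\ref{S-conclusion}.

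\section{Multicriteria Pairwise Comparison Problems}
\label{S-problem}

\subsection{Constrained Log-Chebyshev Approximation}

For each criterion $l=1,\ldots,m$, let $\bm{C}_{l}=(c_{ij}^{(l)})$ be the matrix of comparisons of $n\geq2$ alternatives, with $c_{ij}^{(l)}=1/c_{ji}^{(l)}>0$. For a positive vector of ratings $\bm{x}$, the log-Chebyshev error of approximating $\bm{C}_{l}$ by the matrix $(x_{i}/x_{j})$ is the logarithm of
\begin{equation*}
f_{l}(\bm{x})=\max_{1\leq i,j\leq n}c_{ij}^{(l)}x_{j}/x_{i}.
\end{equation*}
Given a nonnegative matrix of constraints $\bm{B}=(b_{ij})$, we consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}>\bm{0}}&&&(f_{1}(\bm{x}),\ldots,f_{m}(\bm{x}));\\
\text{s.t.}&&&b_{ij}x_{j}\leq x_{i},\qquad i,j=1,\ldots,n.
\end{aligned}
\label{P-main}
\end{equation}
Our solution does not use reciprocity, and it allows zero entries in the matrices $\bm{C}_{l}$. It therefore covers weighted criteria and missing comparisons.

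\subsection{Lexicographic Solutions with Ties}

Suppose the criteria are divided into groups, listed in decreasing order of importance, and let $q$ be the largest size of a group. Form a vector $\bm{\varphi}(\bm{x})$ by listing the values $f_{l}(\bm{x})$ group by group, in nonincreasing order within each group. A feasible vector is \emph{optimal} if it minimizes $\bm{\varphi}$ in the lexicographic order.

Groups of size one give the lexicographic ordering, and a single group gives the lexicographic max-ordering \cite{Ehrgott,Krivulin2024}. The max-ordering is the case of one criterion whose matrix is the entrywise maximum of the $\bm{C}_{l}$.

We denote the set of optimal vectors by $X$. It turns out to be the set of positive vectors in a polyhedral cone. We write $d=n-\dim X$ for its codimension, so that $0\leq d\leq n-1$.

\section{Preliminary Definitions, Notation and Results}
\label{S-prelim}

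\subsection{Max-Algebra}

Max-algebra is the set of nonnegative reals with addition $\oplus=\max$ and the usual multiplication. Matrix operations are defined with $\oplus$ in place of $+$. For a positive column vector $\bm{x}$, let $\bm{x}^{-}$ be the row with entries $x_{i}^{-1}$, and likewise for rows. We write $\|\bm{x}\|=\max_{i}x_{i}$ and $\bm{1}=(1,\ldots,1)^{T}$. Then $f_{l}(\bm{x})=\bm{x}^{-}\bm{C}_{l}\bm{x}$, and the constraints in \eqref{P-main} read $\bm{B}\bm{x}\leq\bm{x}$.

A matrix has nonzero spectral radius exactly when the digraph of its nonzero entries has a cycle. Put
\begin{equation*}
\Tr(\bm{B})=\bigoplus_{k=1}^{n}\mathop\mathrm{tr}\bm{B}^{k},
\qquad
\bm{B}^{\ast}=\bigoplus_{k=0}^{n-1}\bm{B}^{k}.
\end{equation*}
We use the following known result (see \cite{Krivulin2024}).

\begin{lemma}
\label{L-star}
The inequality $\bm{B}\bm{x}\leq\bm{x}$ has a positive solution if and only if $\Tr(\bm{B})\leq1$. In this case, the positive solutions are $\bm{x}=\bm{B}^{\ast}\bm{u}$ with $\bm{u}>\bm{0}$.
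\end{lemma}

The Kleene star $\bm{G}=\bm{B}^{\ast}$ depends only on the solution set, since $g_{ij}$ is the infimum of $x_{i}/x_{j}$ over this set. Suppose $\bm{G}$ is positive, with columns $\bm{g}_{j}$. By \cite{Krivulin2024}, the minimal best and the maximal worst differentiating solutions, which respectively maximize and minimize $\|\bm{x}\|\|\bm{x}^{-}\|$ subject to $\|\bm{x}\|=1$, are given by
\begin{equation}
\bm{x}^{\textup{best}}=\bm{g}_{k}\|\bm{g}_{k}\|^{-1},
\quad
k\in\arg\max_{j}\|\bm{g}_{j}\|\|\bm{g}_{j}^{-}\|;
\qquad
\bm{x}^{\textup{worst}}=(\bm{1}^{T}\bm{G})^{-}.
\label{E-bestworst}
\end{equation}

\subsection{Networks and Critical Cycles}

Consider a digraph with real arc lengths, in which loops are allowed. A \emph{potential} is a real vector $\bm{y}$ indexed by the vertices. An arc $(i,j)$ of length $w$ has \emph{slack} $w+y_{i}-y_{j}$, and it is \emph{violated} if the slack is negative. The slacks along a closed walk add up to its length. A potential that violates no arc exists if and only if there is no negative cycle. Cycles are always simple, whereas walks may repeat vertices and arcs.

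A \emph{network} has, for each ordered pair of vertices, at most one \emph{fixed} arc and at most one \emph{variable} arc. Every arc has a base length $w$. At a parameter value $\lambda$, its length is $w$ if it is fixed, and $w+\lambda$ if it is variable. A closed walk $Z$ of base length $w(Z)$ with $p(Z)\geq1$ variable arcs has the \emph{value}
\begin{equation*}
\lambda(Z)=-w(Z)/p(Z),
\end{equation*}
and its length at $\lambda$ is $p(Z)(\lambda-\lambda(Z))$.

Suppose the variable arcs contain a cycle, and the fixed arcs contain no negative cycle. Let $\lambda^{\ast}$ be the largest value of a cycle, and call the cycles of this value \emph{critical}. There is no negative cycle at $\lambda$ if and only if $\lambda\geq\lambda^{\ast}$. By splitting a closed walk $Z$ into cycles, we find in linear time a cycle of value at least $\lambda(Z)$.

The \emph{default cycle} of a network is a variable loop of the largest value if there is a variable loop, and any cycle of variable arcs otherwise. It is found in $O(n^{2})$ operations, and it is critical whenever some loop is critical.

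The connection with max-algebra is as follows. Give each entry $b_{ij}>0$ of $\bm{B}$ a fixed arc $(i,j)$ of base length $-\log b_{ij}$, and each entry $a_{ij}>0$ of a matrix $\bm{A}$ a variable arc of base length $-\log a_{ij}$. The potential $y_{i}=\log x_{i}$ violates no arc at $\lambda$ exactly when $\bm{B}\bm{x}\leq\bm{x}$ and $\bm{x}^{-}\bm{A}\bm{x}\leq e^{\lambda}$. Hence $e^{\lambda^{\ast}}$ is the minimum in the problem
\begin{equation}
\min_{\bm{x}>\bm{0}}\ \bm{x}^{-}\bm{A}\bm{x};
\qquad
\text{s.t.}\quad\bm{B}\bm{x}\leq\bm{x}.
\label{P-scalar}
\end{equation}

\subsection{Counting Operations}

As in \cite{Krivulin2024}, we count exact scalar operations of max-algebra: comparison, multiplication, division and rational powers. Logarithms are only a notation. We compare, add and subtract lengths, and multiply them by rational numbers, which are the same operations. Operations on indices and the choice of a random index also have unit cost.

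Put $N=m+n$. The symbol $\Ot$ hides a fixed power of $\log N$. An event holds \emph{with high probability} if its failure probability can be made at most $N^{-b}$, for any prescribed constant $b$, by increasing constant factors in the cost. The integer parameters $h$ and $k$ below are bounded by a polynomial in $N$.

\section{Tropical Optimization Problems}
\label{S-scalar}

This section provides two procedures whose cost is proportional to the number of arcs in the cycles they must detect.

\subsection{Relaxed Solution of a Vector Inequality}

Instead of one potential that violates no arc, we look for a list of potentials in which every arc is rarely violated.

\begin{lemma}
\label{L-test}
Given a digraph with real lengths on $\nu\leq n$ vertices and an integer $h\geq1$, there is a randomized procedure, the \emph{$h$-test}, that takes $\Ot(h\nu^{2})$ operations and either rejects, or accepts and returns a list of potentials. It has the following properties.
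\begin{enumerate}
\item[(i)] If there is no negative cycle, it accepts with high probability.
\item[(ii)] If it accepts, each arc is violated by less than a fraction $1/h$ of the list. In particular, it always rejects if some negative closed walk has at most $h$ arcs.
\end{enumerate}
\end{lemma}

\begin{proof}
Among parallel arcs, it suffices to keep the shortest. Put $\sigma=\lceil\log_{2}\nu\rceil+1$. We maintain a set of arcs $H$, initially empty, through rounds $t=1,\ldots,\sigma h+1$.

In round $t$, we try to compute the potential $\bm{y}^{t}$ whose entry at $v$ is the least length of a walk in $H$ that ends at $v$, the empty walk included. We reject if this computation, described below, fails. The potential $\bm{y}^{t}$ violates no arc of $H$. We then scan all arcs and toss an independent coin for each arc violated by $\bm{y}^{t}$. An arc violated for the $i$th time joins $H$ with probability $2^{i-\sigma}$. After the last round, we accept and return all the $\bm{y}^{t}$.

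An arc joins $H$ at its $\sigma$th violation at the latest, and so it is violated at most $\sigma$ times. This gives the first claim of (ii). The second follows because every potential violates an arc of each negative closed walk.

\emph{Size of $H$.} Each $\bm{y}^{t}$ is determined by a shortest path forest, in which every vertex has at most one entering arc. Thus all $\bm{y}^{t}$ belong to a fixed set of at most $(\nu+1)^{\nu}$ potentials. Fix a potential in this set, and follow in time order the tosses made for the arcs it violates. Let $\pi$ be the sum of their success probabilities so far. Consider the variable that equals $e^{\pi}$ while all these tosses have failed, and $0$ afterwards. It is a nonnegative supermartingale, since $(1-p)e^{p}\leq1$. Hence the probability that $\pi$ reaches $\Lambda$ with no success is at most $e^{-\Lambda}$.

Take $\Lambda=\nu\ln(\nu+1)+b\ln N$ with a large constant $b$. By the union bound, with high probability this happens for no potential of the set. The arcs violated by $\bm{y}^{t}$ lie outside $H$, so all their earlier tosses have failed. The probabilities of those tosses therefore sum to less than $\Lambda$. Now use the identity
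\begin{equation*}
2^{i-\sigma}=2^{1-\sigma}+\sum_{j=1}^{i-1}2^{j-\sigma}.
\end{equation*}
It shows that the probabilities of the tosses in round $t$ sum to at most $\nu^{2}2^{1-\sigma}+\Lambda\leq\nu+\Lambda$. By the Chernoff bound, with high probability no round adds more than $6(\nu+\Lambda)$ arcs. We reject if some round does. Consequently, $|H|=\Ot(t\nu)$ in round $t$.

\emph{Computation of $\bm{y}^{t}$.} We have $\bm{y}^{1}=\bm{0}$. For $t>1$, give every vertex the label $0$ and repeat the following pass. Choose one of $\bm{y}^{1},\ldots,\bm{y}^{t-1}$ uniformly at random. Propagate the current labels along all walks formed by the arcs of $H$ that this potential does not violate. This is one run of Dijkstra's algorithm on the nonnegative slacks. Then relax every arc of $H$ once.

The labels are always nonpositive lengths of walks in $H$. If they violate no arc of $H$ after the last pass, they therefore equal $\bm{y}^{t}$. Otherwise we reject.

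Suppose $H$ has no negative cycle. Fix a vertex and a shortest walk ending at it, with fewer than $\nu$ arcs. The label of the first vertex of this walk is correct from the start. Put $a=\lfloor(t-1)/(2\sigma)\rfloor$, and consider the next $a$ arcs after the initial part of the walk on which the labels are correct. Each is violated by at most $\sigma$ earlier potentials, so the chosen potential violates none of them with probability at least $1/2$. In that case, the pass extends the correct part by $a+1\geq t/(2\sigma)$ arcs, or completes it. By the Chernoff and union bounds, $O(\sigma\nu/t+\log N)$ passes make all labels correct with high probability. We perform this number of passes, which proves (i).

A pass costs $\Ot(\min\{t\nu,\nu^{2}\})$, and the scan costs $\Ot(\nu^{2})$. Each round thus takes $\Ot(\nu^{2})$ operations, as required.
\end{proof}

\subsection{Conjugate Quadratic Problem with a Short Critical Cycle}

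We solve problem \eqref{P-scalar} by confining a critical cycle to smaller and smaller sets of vertices. For an integer $k\geq1$, put
\begin{equation*}
R=k(1+\lceil\log_{5/4}n\rceil).
\end{equation*}

\begin{lemma}
\label{L-cover}
Given a digraph on $\nu\leq n$ vertices, in $O(\nu^{2})$ operations one can do one of the following.
\begin{enumerate}
\item[(i)] Find sets of vertices, each of size at most $3\nu/4$ and of total size at most $5\nu/4$, such that every cycle with at most $k$ arcs lies in one of them.
\item[(ii)] Establish that there is a set $Y$ of more than $\nu/2$ vertices, each reachable from each other by a walk with at most $2R$ arcs.
\end{enumerate}
\end{lemma}

\begin{proof}
While vertices remain, take one of them, $z$. Let $O_{i}$ be the set reachable from $z$ by at most $ik$ arcs in the remaining digraph. Take the least $i\geq0$ with $|O_{i+1}|\leq\frac54|O_{i}|$, and call $O_{i}$ the inner ball and $O_{i+1}$ the outer ball. Since $|O_{i}|\geq(5/4)^{i}$, we have $(i+1)k\leq R$. Define two more balls in the same way with the arcs reversed.

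Run the two breadth-first searches alternately, one vertex at a time. This finds the direction with the smaller outer ball at a cost of $O(\nu)$ per vertex of that ball. If this ball has more than $3\nu/4$ vertices, the intersection of the two outer balls satisfies (ii), with walks through $z$, and we stop. Otherwise we output this outer ball and delete its inner ball.

The deleted balls are disjoint, which gives the bounds on the total size and on the cost. A cycle with at most $k$ arcs is intact until the first deleted ball meets it. It then lies in the corresponding outer ball.
\end{proof}

\begin{lemma}
\label{L-search}
Given an integer $k\geq1$ and a network on at most $n$ vertices whose variable arcs contain a cycle, there is a randomized procedure, the \emph{$k$-search}, that takes $\Ot(kn^{2})$ operations and returns a cycle with a variable arc. If the fixed arcs contain no negative cycle and some critical cycle has at most $k$ arcs, then the returned cycle is critical with high probability.
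\end{lemma}

\begin{proof}
We describe an attempt that records some cycles. Under the stated conditions, it records a critical one with probability at least $1/2$. The search makes $O(\log N)$ independent attempts and returns a recorded cycle of the largest value. Put
\begin{equation*}
D=1+\lceil\log_{4/3}n\rceil,
\qquad
M=\lceil\log_{2}(8D)\rceil,
\qquad
h=8k(1+DM).
\end{equation*}

\emph{Preparation.} Record the default cycle, and let $\lambda_{0}$ be its value. Apply the $h$-test to the fixed arcs, and end the attempt if it rejects. Otherwise draw a random potential from the list, and delete the fixed arcs that it violates for the rest of the attempt. With this potential, Dijkstra's algorithm applies to the remaining fixed arcs.

\emph{Pivots.} Let $U$ be a set of $\nu$ vertices, and consider only walks inside $U$. For $u\in U$, we define the following quantities.
\begin{itemize}
\item $\lambda_{u}$ is the maximum of $\lambda_{0}$ and the values of the closed walks through $u$ that have between $1$ and $4R+k$ variable arcs.
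\item $r_{u}(v)$ is the least total length at $\lambda_{u}$ of a walk from $u$ to $v$ and a walk from $v$ to $u$, each with at most $2R$ variable arcs. It is $\infty$ if there is no such pair.
\item $\rho_{u}$ is the $\lceil\nu/2\rceil$th smallest of the numbers $r_{u}(v)$, $v\in U$.
\end{itemize}
Every closed walk through $u$ with at most $4R+k$ variable arcs has nonnegative length at $\lambda_{u}$. In particular, $\rho_{u}\geq0$.

The least base lengths of walks from $u$ with exactly $p$ variable arcs follow from those for $p-1$ by one scan of the variable arcs and one run of Dijkstra's algorithm. The same holds for walks to $u$. For a given $u$, we thus obtain the above quantities and a cycle of value at least $\lambda_{u}$ in $O(R\nu^{2})$ operations.

\emph{Trials.} A trial on $U$ consists of three steps.
\begin{enumerate}
\item Choose a pivot $u\in U$ uniformly at random. Record a cycle of value at least $\lambda_{u}$, and put $\rho=\rho_{u}$. If $\rho=\infty$, let $E$ be the set of all arcs inside $U$, and go to step 3.
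\item Apply the $h$-test to the network on $U$ at $\lambda_{u}+\rho$. If it rejects, end the trial with the single output set $\{v\in U:r_{u}(v)>\rho\}$. Otherwise halve the interval $[\lambda_{u},\lambda_{u}+\rho]$ a total of $\lceil\log_{2}(8Rk)\rceil$ times, keeping the lower half exactly when the $h$-test accepts at the midpoint. Let $\beta$ be the final upper end. Draw a random potential from the list obtained at $\beta$, and let $E$ consist of the arcs inside $U$ whose slack at $\beta$ is at most $\rho/(8R)$.
\item Apply Lemma~\ref{L-cover} to the digraph $(U,E)$. In case (i), output the sets found. In case (ii), the trial fails.
\end{enumerate}
To process $U$, we make trials until one does not fail, and then process its nonempty output sets. We abandon $U$ after $M$ failures. The attempt starts with the set of all vertices.

\emph{Cost.} The trials on $U$ cost $\Ot(k\nu^{2})$. Each output set has size at most $3\nu/4$, and the squares of their sizes sum to at most $\frac34\cdot\frac54\nu^{2}=\frac{15}{16}\nu^{2}$. Hence the recursion has at most $D$ levels, and its total cost is $\Ot(kn^{2})$ on every input.

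\emph{Correctness.} Fix a critical cycle $Z$ with at most $k$ arcs. Assume for the moment that no test rejects a digraph without negative cycles. Assume also that the potentials drawn in the preparation and in the trial considered below violate no arc of $Z$. Then $Z$ survives the preparation, and $\lambda^{\ast}$ is unchanged.

Consider a trial on a set $U$ that contains $Z$. Since $h\geq k$, the test on $U$ accepts at $\lambda$ exactly when $\lambda\geq\lambda^{\ast}$. We have $\lambda_{v}\leq\lambda^{\ast}$ for all $v\in U$. If $\lambda_{u}=\lambda^{\ast}$, a critical cycle is recorded, so suppose that $\lambda_{u}<\lambda^{\ast}$.

We claim that if the trial does not fail, an output set contains $Z$. Suppose first that the test at $\lambda_{u}+\rho$ rejects. If a vertex $v$ of $Z$ had $r_{u}(v)\leq\rho$, we could insert $Z$ into the corresponding closed walk through $u$ and $v$. The result would have at most $4R+k$ variable arcs, and its length at $\lambda_{u}$ would be at most
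\begin{equation*}
\rho+p(Z)(\lambda_{u}-\lambda^{\ast})\leq\rho+\lambda_{u}-\lambda^{\ast}<0.
\end{equation*}
This is impossible, so the output set contains $Z$.

Suppose next that this test accepts. Then $\rho>0$ and
\begin{equation*}
\lambda^{\ast}\leq\beta\leq\lambda^{\ast}+\rho/(8Rk).
\end{equation*}
The slacks on $Z$ at $\beta$ are nonnegative and sum to at most $k(\beta-\lambda^{\ast})\leq\rho/(8R)$. Thus all arcs of $Z$ belong to $E$, as they also do when $\rho=\infty$. The claim follows from Lemma~\ref{L-cover}(i).

Now suppose that the trial fails, and let $Y$ be the set in Lemma~\ref{L-cover}(ii). If $\rho=\infty$, then $\rho_{v}<\infty$ for all $v\in Y$. If $\rho<\infty$, take any $v,v'\in Y$. They are joined in both directions by walks of at most $2R$ arcs of $E$. The total length of these walks at $\beta$ is at most $4R\cdot\rho/(8R)=\rho/2$, and it is no greater at $\lambda_{v}\leq\beta$. Hence $\rho_{v}\leq\rho/2<\rho$ for all $v\in Y$.

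In both cases, more than half of the vertices $v\in U$ satisfy $\rho_{v}<\rho_{u}$. Call such a pivot $u$ bad. The numbers $\rho_{v}$ are determined before the trial, so the pivot is bad with probability at most $1/2$.

Finally, follow $Z$ down the recursion, always taking the first output set that contains it. This descent must end. By the above, it can end without a critical cycle being recorded only if one of three events occurs.
\begin{itemize}
\item One of the at most $1+DM$ potentials drawn on the way violates an arc of $Z$. By Lemma~\ref{L-test}(ii), this has probability at most $(1+DM)k/h=1/8$.
\item All $M$ pivots at one of the at most $D$ sets are bad. This has probability at most $D2^{-M}\leq1/8$.
\item A test rejects a digraph without negative cycles. By Lemma~\ref{L-test}(i), we may take this probability to be at most $1/8$.
\end{itemize}
The attempt therefore succeeds with probability greater than $1/2$.
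\end{proof}

Note that the search gives no warning when all critical cycles have more than $k$ arcs. It may then return a cycle whose value is too small.

\section{Solution of Multicriteria Pairwise Comparison Problems}
\label{S-solution}

Throughout this section, the matrices $\bm{C}_{l}$ have nonzero spectral radii and $\Tr(\bm{B})\leq1$. We first reduce problem \eqref{P-main} to $m$ steps that need one critical cycle each. We then show how to carry out these steps with the procedures of Section~\ref{S-scalar}.

\subsection{Recurrence Relations}

A \emph{state} $S_{s}$, where $0\leq s\leq m$, consists of a matrix $\bm{B}_{s}$, a set of $m-s$ remaining criteria, a partition of the alternatives into \emph{classes}, and real \emph{offsets} $o_{1},\ldots,o_{n}$. In $S_{0}$, we have $\bm{B}_{0}=\bm{B}$, all criteria remain, the classes are singletons and the offsets are zero. A state with $s=m$ is \emph{final}.

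Given a state $S_{s-1}$ with $s\leq m$, let $I_{s}$ be the set of remaining criteria in the most important group that still has any. Put
\begin{equation*}
\bm{A}_{s}=\bigoplus_{l\in I_{s}}\bm{C}_{l}.
\end{equation*}
Take the network with fixed arcs from $\bm{B}_{s-1}$ and variable arcs from $\bm{A}_{s}$. Replace each arc $(i,j)$ of base length $w$ by an arc of base length $w+o_{i}-o_{j}$ from the class of $i$ to the class of $j$. Among parallel arcs of the same kind, keep a shortest one and remember its position $(i,j)$. The result is the \emph{network of the state}. Its variable arcs contain a cycle, because $\bm{A}_{s}$ has nonzero spectral radius. The network of a final state has fixed arcs only.

Let $Z$ be a cycle with a variable arc in the network of $S_{s-1}$. The \emph{move along $Z$} produces a state $S_{s}$ as follows.
\begin{enumerate}
\item Put $\theta_{s}=e^{\lambda(Z)}$ and $\bm{B}_{s}=\theta_{s}^{-1}\bm{A}_{s}\oplus\bm{B}_{s-1}$.
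\item Take a variable arc of $Z$, and remove one criterion $l_{s}\in I_{s}$ that supplies the entry of $\bm{A}_{s}$ in the position of this arc.
\item Add a constant to the offsets in each class on $Z$ so that every arc of $Z$ gets length zero at $\lambda(Z)$. This is possible because the total length is zero. Merge these classes into one.
\end{enumerate}

A state is \emph{sound} if it is obtained from $S_{0}$ by moves along critical cycles only. We write $X_{s}=\{\bm{x}>\bm{0}:\bm{B}_{s}\bm{x}\leq\bm{x}\}$.

\begin{lemma}
\label{L-sound}
Let $S_{s}$ be a sound state. Then the following statements hold.
\begin{enumerate}
\item[(i)] The set $X_{s}$ is nonempty. It consists of the feasible vectors that lexicographically minimize the first $s$ entries of $\bm{\varphi}$, and the minimum is $(\theta_{1},\ldots,\theta_{s})$.
\item[(ii)] For $\bm{x}\in X_{s}$, the difference $\log x_{i}-o_{i}$ is constant on each class, and $f_{l_{t}}(\bm{x})=\theta_{t}$ for all $t\leq s$.
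\end{enumerate}
In particular, the fixed arcs in the network of $S_{s}$ contain no negative cycle.
\end{lemma}

\begin{proof}
We use induction on $s$, where the case $s=0$ follows from Lemma~\ref{L-star}. Write $[i]$ for the class of $i$ in $S_{s-1}$. By (ii) for this state, the substitution $\log x_{i}=o_{i}+y_{[i]}$ identifies $X_{s-1}$ with the set of potentials that violate no fixed arc of its network. The substitution preserves slacks. For a critical cycle $Z$, the number $\theta_{s}$ is therefore the minimum of $\bm{x}^{-}\bm{A}_{s}\bm{x}$ over $X_{s-1}$, and $X_{s}$ is the nonempty set of minimizers.

Let $\bm{x}\in X_{s-1}$, and let $l_{t}$ with $t<s$ belong to the same group as the criteria in $I_{s}$. Then
\begin{equation*}
f_{l_{t}}(\bm{x})=\theta_{t}\geq\bm{x}^{-}\bm{A}_{t}\bm{x}\geq\bm{x}^{-}\bm{A}_{s}\bm{x}=\max_{l\in I_{s}}f_{l}(\bm{x}).
\end{equation*}
Thus entry $s$ of $\bm{\varphi}(\bm{x})$ equals $\bm{x}^{-}\bm{A}_{s}\bm{x}$ on $X_{s-1}$, which proves (i).

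For $\bm{x}\in X_{s}$, the slacks on $Z$ at $\lambda(Z)$ are nonnegative and sum to zero, so they all vanish. This gives the assertion on the merged class. It also gives $f_{l_{s}}(\bm{x})\geq\theta_{s}$, while the opposite inequality holds on $X_{s}$ by definition. The last assertion follows from (i) and (ii).
\end{proof}

For a sound state $S$ that is not final, let $\kappa(S)$ be the least number of arcs in a critical cycle of its network. The next lemma shows that a wrong move leaves a witness of this size in all later states.

\begin{lemma}
\label{L-unsound}
Suppose that a sequence of moves from $S_{0}$ reaches an unsound state $S_{s}$, and let $S_{t}$ be the last sound state. Then $X_{s}=\emptyset$, and the fixed arcs in the network of $S_{s}$ contain a negative closed walk with $\kappa(S_{t})$ arcs.
\end{lemma}

\begin{proof}
The move from $S_{t}$ uses a value $\lambda<\lambda^{\ast}$. Thus $\theta_{t+1}$ is less than the minimum of $\bm{x}^{-}\bm{A}_{t+1}\bm{x}$ over $X_{t}$, and $X_{s}\subseteq X_{t+1}=\emptyset$.

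A critical cycle with $\kappa(S_{t})$ arcs has negative length at $\lambda$. In the position of each of its arcs, the matrix $\bm{B}_{s}\geq\bm{B}_{t+1}$ has a fixed arc that is no longer, before offsets are added. The classes of $S_{s}$ are unions of classes of $S_{t}$, so these positions still form a closed walk. The offsets have changed by a constant on each class of $S_{t}$, and these constants cancel around the walk.
\end{proof}

We now bound the cost of a move. For each group, keep a balanced binary tree whose leaves hold the matrices $\bm{C}_{l}$, with a zero matrix for a removed criterion. Every inner node holds the entrywise maximum of its children, together with the criteria that supply the entries. The trees are built in $O(mn^{2})$ operations, and $\bm{A}_{s}$ is read at a root. Forming the network, making a move along a given cycle, and undoing the last move then take $O(n^{2}\log(2q))$ operations each.

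If every critical cycle is found as in \cite{KarpOrlin,YTO}, Lemma~\ref{L-sound} already yields a deterministic solution in $O(mn^{3}+mn^{2}\log(2q))$ operations. Our aim is to remove the factor $m$ from the cubic term.

\subsection{Deferred Verification}

We keep a stack of states $S_{0},S_{1},\ldots$, each obtained from the previous one by a move. To \emph{test a state} means to apply Lemma~\ref{L-test} to the fixed arcs of its network. Fix an integer $P\geq1$, to be chosen later, and define the following recursive procedure.

The call $\Adv(0)$ makes $P$ moves along default cycles, stopping early if a final state is reached. For $j\geq1$, the call $\Adv(j)$ has three steps.
\begin{enumerate}
\item Let $S_{a}$ be the top state. Call $\Adv(j-1)$ twice, and let $S_{b}$ be the new top state.
\item If $b=a$, or if the $2^{j}$-test accepts $S_{b}$, return.
\item Regard $S_{a}$ as accepted. By bisection with $2^{j}$-tests, find $s$ with $a<s\leq b$ such that $S_{s-1}$ is accepted and $S_{s}$ is rejected. Discard $S_{s},\ldots,S_{b}$. Make one move from $S_{s-1}$ along the cycle returned by the $2^{j}$-search.
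\end{enumerate}
A call never discards a state that was on the stack when it began.

We say that a test \emph{errs} if it rejects a digraph without negative cycles. A search \emph{errs} if the conditions in the last sentence of Lemma~\ref{L-search} hold, but the returned cycle is not critical. We measure the progress of a state by
\begin{equation*}
\mu(S_{s})=s/P+n-(\text{number of classes of }S_{s}).
\end{equation*}
Every move increases $\mu$, and a move along a cycle with $k$ arcs increases it by more than $k-1$.

\begin{lemma}
\label{L-advance}
Suppose that $\Adv(j)$ is called with a sound top state, and that no test or search errs. Then one of the following statements holds on return.
\begin{enumerate}
\item[(i)] The top state is sound, and either it is final or $\mu$ has increased by at least $2^{j-1}$.
\item[(ii)] The top state is unsound, and the last sound state $S$ on the stack satisfies $\kappa(S)>2^{j}$.
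\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, note that $P$ moves increase $\mu$ by at least $1$, and that the default cycle of a sound state with $\kappa=1$ is critical.

Let $j\geq1$. If both recursive calls end in case (i), the test accepts the top state, and (i) holds for $j$. Otherwise one of them ends in case (ii). If this is the first call, the second leaves the existing states in place. In either event, after step 1 the last sound state $S_{t}$ satisfies $a\leq t<b$ and $\kappa(S_{t})>2^{j-1}$.

Sound states are accepted, so the index $s$ in step 3, if this step is executed, exceeds $t$. Suppose that $s=t+1$ and the new move is along a critical cycle. Then the top state is sound, and $\mu$ has increased by at least $\kappa(S_{t})-1\geq2^{j-1}$. This is case (i).

In every other outcome, the top state is unsound and $S_{t}$ remains the last sound state. Such an outcome is impossible if $\kappa(S_{t})\leq2^{j}$. Indeed, Lemmas~\ref{L-unsound} and \ref{L-test}(ii) then show that every state after $S_{t}$ is rejected. So step 3 is executed with $s=t+1$, and the search returns a critical cycle. Hence every other outcome falls under case (ii).
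\end{proof}

\subsection{Complete Solution}

Let $K(n)\geq n^{2}$ bound the cost of a deterministic algorithm that computes the Kleene star of a matrix of order $n$ with $\Tr\leq1$. The Floyd--Warshall algorithm gives $K(n)=O(n^{3})$, and the subcubic algorithm of \cite{Essayag} may be used instead. We can now state the main result.

\begin{theorem}
\label{T-main}
Let $\bm{C}_{1},\ldots,\bm{C}_{m}$ be nonnegative matrices of order $n$ with nonzero spectral radii, and let $\Tr(\bm{B})\leq1$. Suppose the criteria are ranked in groups of size at most $q$. There is a randomized algorithm, whose answer is always correct, that finds numbers $\theta_{1},\ldots,\theta_{m}$ and a Kleene star $\bm{G}$ with the following properties.
\begin{enumerate}
\item[(i)] The lexicographic minimum of $\bm{\varphi}$ in problem \eqref{P-main} is $(\theta_{1},\ldots,\theta_{m})$, and the optimal vectors are exactly
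\begin{equation*}
\bm{x}=\bm{G}\bm{u},\qquad\bm{u}>\bm{0}.
\end{equation*}
\item[(ii)] If the $\bm{C}_{l}$ are positive, the best and worst differentiating solutions are given by \eqref{E-bestworst}.
\end{enumerate}
For an absolute constant $c$, the expected number of operations is
\begin{equation}
O\bigl(mn^{2}\log(2q)+(dn^{2}+K(n))\log^{c}N\bigr),
\label{E-fine}
\end{equation}
where the codimension $d$ of the solution set need not be known in advance. In particular, it is
\begin{equation}
O(mn^{2}\log(2q)+n^{3}\log^{c}n).
\label{E-coarse}
\end{equation}
\end{theorem}

\begin{proof}
Put $J_{1}=\lceil\log_{2}N\rceil+1$. We make independent runs with
\begin{equation*}
J=0,1,\ldots,J_{1},J_{1},J_{1},\ldots
\end{equation*}
Each run starts from $S_{0}$ and calls $\Adv(J)$. If the top state is then final, we apply the Kleene star algorithm to $\bm{B}_{m}$ for at most $K(n)$ operations. We stop if it returns a matrix $\bm{G}$ such that $\bm{x}=\bm{G}\bm{1}$ is positive and $\bm{B}_{m}\bm{x}\leq\bm{x}$. In all other cases, we undo the moves and start the next run.

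\emph{Correctness.} If the algorithm stops, then $X_{m}\neq\emptyset$, and the final state is sound by Lemma~\ref{L-unsound}. By Lemma~\ref{L-star}, we have $\Tr(\bm{B}_{m})\leq1$, and so $\bm{G}=\bm{B}_{m}^{\ast}$. Lemmas~\ref{L-sound} and \ref{L-star} give (i). Positive matrices $\bm{C}_{l}$ make $\bm{G}$ positive, which gives (ii). Conversely, a run that ends in a sound final state stops the algorithm.

\emph{Sufficient level.} By Lemma~\ref{L-sound}, every sound state satisfies $X\subseteq X_{s}$, and $X_{s}$ lies in a subspace whose dimension is the number of classes. A sound state thus has at least $n-d$ classes. Applying this to the state itself and, if it is not final, to its successor along a critical cycle, we obtain
\begin{equation*}
\mu(S)\leq m/P+d,
\qquad
\kappa(S)\leq d+1.
\end{equation*}

Let $J_{0}$ be the least $J\geq0$ with $2^{J-1}>m/P+d$. Then $J_{0}\leq J_{1}$ and $2^{J_{0}}=O(m/P+d+1)$. For $J\geq J_{0}$, the two inequalities exclude case (ii) of Lemma~\ref{L-advance}, and they exclude an increase of $\mu$ by $2^{J-1}$ in case (i). A run with $J\geq J_{0}$ therefore ends in a sound final state unless a test or search errs. The procedure calls $O(N\log N)$ tests and searches in a run, each with fresh random choices. By Lemmas~\ref{L-test} and \ref{L-search}, we can ensure that none errs with probability at least $3/4$.

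\emph{Cost of a run.} The stack holds at most $m+1$ states, so a bisection needs $O(\log N)$ tests. The tests and the search made by a call $\Adv(j)$ itself thus cost $O(2^{j}n^{2}\log^{a}N)$, where $a$ is an absolute constant independent of $P$. A run contains $2^{J-j}$ calls of level $j$. All its tests and searches therefore cost $O(2^{J}n^{2}\log^{a+1}N)$.

The run also makes at most $2^{J}(P+1)$ moves, each undone at most once. We now choose $P=\lceil\log_{2}^{a+1}N\rceil$. Then the run costs
\begin{equation*}
O\bigl(2^{J}Pn^{2}\log(2q)+K(n)\bigr).
\end{equation*}

\emph{Total cost.} The first term of this bound at most doubles from one run to the next. The $i$th run after the first run of level $J_{0}$ is reached with probability at most $4^{-i}$. Including the construction of the trees, the expected cost is therefore
\begin{equation*}
O\bigl(mn^{2}+2^{J_{0}}Pn^{2}\log(2q)+K(n)\log N\bigr).
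\end{equation*}
Since $2^{J_{0}}P=O(m+(d+1)P)$ and $K(n)\geq n^{2}$, this gives \eqref{E-fine}.

To obtain \eqref{E-coarse}, use $d<n$ and $K(n)=O(n^{3})$. If $m\leq n^{2}$, then $\log N=O(\log n)$. If $m>n^{2}$, then $n\log^{c}N=O(m)$, and the first term absorbs the second.
\end{proof}

For lexicographic ordering, the first term is $O(mn^{2})$. The same is true for every $q$ when the comparisons come from a fixed finite scale, such as that of \cite{Saaty}. In this case, we replace the trees by doubly linked lists of remaining criteria, one for each group, position and value of the scale. A move or its reversal then costs $O(n^{2})$.

\subsection{Lower Bounds}

The next statement shows that neither reading the data nor multiplying matrices can be avoided, even when $d=2$.

\begin{proposition}
\label{P-lower}
Let $n=3p+3$, and let $\bm{U}$ and $\bm{V}$ be positive matrices of order $p$ with entries at most $1$. For any $m$ and any ranking of the criteria, there is an instance of \eqref{P-main} with reciprocal matrices and $d=2$ in which $\bm{U}\bm{V}$ is a block of $\bm{G}$. On this instance, any algorithm that always returns the correct $\theta_{1},\ldots,\theta_{m}$ reads at least $mn(n-1)/2$ entries.
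\end{proposition}

\begin{proof}
Split the alternatives into blocks of sizes $p,p,p,3$. Let $\bm{B}$ have the blocks $\bm{U}$ and $\bm{V}$ in positions $(1,2)$ and $(2,3)$, and zeros elsewhere. Put $\gamma=2/(\min u_{ij}\cdot\min v_{ij})$. Let every $\bm{C}_{l}$ be the matrix $\bm{C}$ with entries $\gamma$ on a directed triangle in the last block, $1/\gamma$ on the reverse triangle, and $1$ elsewhere.

The triangle gives $f_{l}\geq\gamma$, with equality at the feasible vector $\bm{1}$. Hence all $\theta_{s}$ equal $\gamma$, and $\bm{G}=(\bm{B}\oplus\gamma^{-1}\bm{C})^{\ast}$. The triangle forces the last three ratings to be equal. All other inequalities are strict at the vector with values $\tau^{2},\tau,1,1$ on the four blocks, where $1<\tau^{2}<\gamma$. Thus $d=2$.

All entries of $\bm{B}\oplus\gamma^{-1}\bm{C}$ are at most $1$. A walk from the first block to the third either consists of two arcs of $\bm{B}$, or uses an entry at most $1/\gamma$. So block $(1,3)$ of $\bm{G}$ is $\bm{U}\bm{V}$.

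Finally, suppose that neither $c_{ij}^{(l)}$ nor $c_{ji}^{(l)}$ is read, where $i\neq j$. Change them to $\gamma^{6}$ and $\gamma^{-6}$. Any triangle through the arc $(i,j)$ now gives $f_{l}\geq\gamma^{4/3}$, so the unchanged answer is wrong.
\end{proof}

A Kleene star can be computed by $O(\log n)$ products. Thus, apart from logarithmic factors, the only term in \eqref{E-fine} not accounted for by Proposition~\ref{P-lower} is $dn^{2}$. This term is dominated whenever $d=O(m)$, and in particular whenever $m\geq n$. For lexicographic ordering with $m\geq n\log^{c}n$, the bound \eqref{E-coarse} is optimal up to a constant factor.

\section{Illustrative Example}
\label{S-example}

To illustrate the moves, we take the example in \cite{Krivulin2024} with the constraint $x_{3}\geq x_{4}$ and the matrices
\begin{gather*}
\bm{C}_{1}=\begin{pmatrix}1&2&3&4\\1/2&1&3&2\\1/3&1/3&1&1/3\\1/4&1/2&3&1\end{pmatrix},
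\qquad
\bm{C}_{2}=\begin{pmatrix}1&2&3&4\\1/2&1&2&3\\1/3&1/2&1&2\\1/4&1/3&1/2&1\end{pmatrix},
\\
\bm{C}_{3}=\begin{pmatrix}1&3&2&3\\1/3&1&2&4\\1/2&1/2&1&1\\1/3&1/4&1&1\end{pmatrix},
\qquad
\bm{C}_{4}=\begin{pmatrix}1&2&2&1\\1/2&1&1/2&3\\1/2&2&1&2\\1&1/3&1/2&1\end{pmatrix}.
\end{gather*}
We seek the lexicographic max-ordering solution, so all criteria form one group.

The default cycle of $S_{0}$ is a loop, which proposes $\theta_{1}=1$. This move is wrong. The entries $b_{34}=1$ and $c_{43}^{(1)}=3$ then produce a negative cycle with two arcs, so the $2$-test rejects and the move is discarded. A sound sequence of moves is as follows.

\begin{center}
\begin{tabular}{ccccc}
$s$ & entries on the cycle & $\theta_{s}$ & $l_{s}$ & new relation\\
\hline
1 & $b_{34}$, $c_{43}^{(1)}$ & $3$ & 1 & $x_{3}=x_{4}$\\
2 & $c_{24}^{(3)}$, $c_{32}^{(4)}$ & $2\sqrt{2}$ & 3 & $x_{2}=\sqrt{2}\,x_{4}$\\
3 & $c_{32}^{(4)}$ & $2\sqrt{2}$ & 4 & none\\
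4 & $c_{24}^{(2)}$ & $3/\sqrt{2}$ & 2 & none
\end{tabular}
\end{center}

The last two cycles are default loops at the class $\{2,3,4\}$, and they need no search. The inequality $\bm{B}_{4}\bm{x}\leq\bm{x}$ holds exactly for the positive multiples of
\begin{equation*}
\bm{x}=(t,\sqrt{2},1,1)^{T},
\qquad
4\sqrt{2}/3\leq t\leq2\sqrt{2}.
\end{equation*}
By Lemma~\ref{L-unsound}, the existence of these vectors certifies all four moves at once. We have $d=2$, and the two ends of the interval give
\begin{equation*}
\bm{x}^{\textup{best}}\approx(1,\ 0.5,\ 0.3536,\ 0.3536)^{T},
\qquad
\bm{x}^{\textup{worst}}\approx(1,\ 0.75,\ 0.5303,\ 0.5303)^{T},
\end{equation*}
in agreement with \cite{Krivulin2024}.

\section{Conclusion}
\label{S-conclusion}

We have shown that all lexicographic solutions of the constrained multicriteria problem of pairwise comparisons can be described exactly in $O(mn^{2}\log(2q)+n^{3}\log^{c}n)$ expected operations. The result holds under the assumptions of \cite{Krivulin2024}, yields the same generating matrices, and extends to criteria ranked with ties. Up to logarithmic factors, each criterion and each lost degree of freedom costs $n^{2}$ operations, and the only other expense is the Kleene star.

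The gain is asymptotic. We have not tried to reduce the exponent $c$, and for a few criteria it is better to combine Lemma~\ref{L-sound} with a classical cycle algorithm. We have not shown that the term $dn^{2}$ is necessary when $d$ is much larger than $m$. Further questions are whether randomization can be avoided, and whether the factor $\log(2q)$ can be removed for arbitrary real data.

\end{document}
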